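# The Complexity of Resource-Aware Automata and Games on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cîrstea's resource-aware parity games extend energy parity games from words to trees, by sharing the available resources among the successors of a branching transition. We determine the computational cost of this extension. With numbers in binary, deciding whether a given initial credit suffices is PSPACE-complete, even if only one transition of the game branches. With $k$ consecutive parities the problem is complete for the $k$-th level of the polynomial hierarchy, and for Büchi games it is $\Sigma_2^p$-complete. In contrast, minimal credits can be computed in polynomial time for tree automata, and for games in time polynomial in the size and the largest resource gain. When the number of parities is unbounded, these last two results use recent algorithms for contractions and for parity games.

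## 1 Introduction

This paper is about the cost of sharing a resource. In the resource-aware games of Cîrstea [7], states supply resources (*offsets*), transitions consume them, and player $\exists$ must meet a parity condition without running out. A transition may have several successors, in which case $\exists$ divides her resources among them and must succeed from each. The least initial credit with which she wins from a state is its *extent*.

On words these are the energy parity games of Chatterjee and Doyen [5], and [7] presents the passage to trees as the main gain in expressiveness. The same fixpoint algorithm serves there for words and trees, and for automata and games. It works with a bound $B$ on resources, and its worst-case running time is proportional to $B^k$ for $k$ parities. We ask whether these cases really are alike: *what does it cost to compute extents on trees, when no bound on resources is given?*

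On words, the existence of a sufficient credit is polynomially equivalent to solving mean-payoff games [5], which can now be done in polynomial time (see [8]). On trees, the general algorithms for nested fixpoints apply once a bound is known. That of Hausmann and Schröder [16] is quasi-polynomial in $B$ and the size of the game, and a polynomial query bound for black-box nested fixpoints appears in [22]. However, on trees $B$ must be exponential in the number of states, even when all offsets are $0$ and all costs are $0$ or $1$.

The games can also be seen as alternating branching vector addition systems [18] with one lossy counter and a parity condition. For one counter and finite runs without an opponent, coverability and reachability are in P with unary updates [15]. Reachability is PSPACE-complete with binary updates [12], but this concerns exact counter values, whereas in our games a surplus never hurts. The alternating one-counter nets of [1] also share a counter, with all branches reading the same finite word.

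The equations defining extents are nested versions of the integer equations of Gawlitza and Seidl [14]. Extremal fixpoints are known to be NP-hard to compute for monotone functions given by Boolean circuits [10], and for linear bound propagation with rounding [4]. Our equations have neither division nor rounding. Our lower bound uses only minima, maxima, constants, shifts by constants, and *one* addition of variables.

After preliminaries (Section 2), we establish the following.

1. Resources can be capped at an exponential bound without changing extents. This gives upper bounds in PSPACE and in the polynomial hierarchy (Section 3).
2. These bounds are tight for games with binary-encoded numbers and a single branching transition. Each additional parity adds one quantifier alternation (Section 4).
3. For parity tree automata, extents are computable in polynomial time (Section 5).
4. For games, extents are computable in time polynomial in the size and the largest offset, although they may be exponentially large (Section 6).

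Hardness therefore needs an opponent and large offsets in addition to branching.

## 2 Preliminaries

We write $\mathbb N^\infty=\mathbb N\cup\{\infty\}$ and $a\ominus b=\max(a-b,0)$, with $\infty\ominus b=\infty$. On $\mathbb N^\infty$, the words *least* and *greatest* always refer to the numerical order. This is the reverse of the semiring order in [7].

**Equational Systems.** A nested system of monotone equations over complete lattices is solved from the first, least significant, equation onwards [2]. Each equation is solved for its least or greatest fixpoint, with the later variables as parameters. The solution is monotone in the right-hand sides. Transfinite fixpoint iteration gives the following *restriction principle*: if the right-hand sides preserve subsets closed under all suprema and infima, then the system can be solved within those subsets, with the same result.

**Parity Games.** Player $\exists$ wins an infinite play if the largest parity seen infinitely often is even. A player who cannot move loses. Parity games with finitely many parities, on arenas of any size, are determined. Each player has one memoryless strategy that wins on the whole of that player's winning region.

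Our games proceed in rounds of bounded length. Let $\mathrm{Pre}(X)$ be the set of positions from which $\exists$ can force the round to end in $X$ or in her win. Her winning region solves the nested system that has, for each parity $j$ in increasing order, the restriction of $X=\mathrm{Pre}(X)$ to positions of parity $j$. The smallest set is taken for odd $j$, and the largest for even $j$ [9, 20].

**Algorithms.** Two recent results, both building on a search procedure due to OpenAI, are used in Sections 5 and 6. Neither is needed when the number of parities is fixed.

**Theorem 2.1** ([8, Theorem 1]). *Finite parity games can be solved in polynomial time.*

**Theorem 2.2** (Fearnley [11], as described in [8, Section 1]). *Let $H:[-1,1]^n\to[-1,1]^n$ be a contraction with factor $\lambda<1$ in the maximum norm. A point within distance $\varepsilon$ of its fixpoint can be found with a number of evaluations of $H$ and of bit operations polynomial in $n$, $\log(1/\varepsilon)$ and $\log(1/(1-\lambda))$.*

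## 3 Resource Games and Bounds on Credit

Throughout, the set $P$ of parities is $\{1,\dots,k\}$ or $\{2,\dots,k+1\}$. The Büchi case is $P=\{1,2\}$.

**Definition 3.1** ([7]). A *resource-aware game* $\mathcal G$ consists of a finite set $Q$ of states, a parity map $\Omega:Q\to P$, an offset map $r:Q\to\mathbb N$, and a finite non-empty set $\gamma(q)$ of *options* for each state $q$. An option is a finite set of *transitions* $t=(w;q_1,\dots,q_m)$, with cost $w\in\mathbb N$ and arity $m\in\{0,1,2\}$. The *price* of such a transition from $q$ is
$$p_t(c_1,\dots,c_m)=(w+c_1+\dots+c_m)\ominus r(q).$$
For $u:Q\to\mathbb N^\infty$, put
$$f(u)(q)=\max_{Y\in\gamma(q)}\ \min_{t\in Y}\ p_t(u(q_1),\dots,u(q_m)).$$
The *extent* $\mathrm{ext}_{\mathcal G}$ is the solution of $u=f(u)$, read as a nested system with one equation for each set $Q_j=\Omega^{-1}(j)$, in increasing order of $j$. Even parities take least fixpoints and odd parities take greatest fixpoints. The game is an *automaton* if every $\gamma(q)$ is a singleton.

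These are the weighted parity games with offsetting of [7] over the tropical semiring, with finite offsets and behaviour type $1+X+X\times X$. Transition labels do not affect extents, and higher arities can be decomposed using fresh states of the least parity.

We write $n=|Q|$, $W$ for the largest cost, and $R$ for the largest offset. Costs and offsets are in binary, and $k$ counts towards the size. The *credit problem* asks whether $\mathrm{ext}_{\mathcal G}(q)\le c$, for $c$ in binary. The *finiteness problem* asks whether $\mathrm{ext}_{\mathcal G}(q)<\infty$.

We also use *priced games*, in which each $p_t$ is an arbitrary monotone map $\mathbb N^m\to\mathbb N$, extended by $\infty$ when an argument is $\infty$. For $B\in\mathbb N$, let $f^B$ be $f$ with all results above $B$ replaced by $\infty$. Let $\mathrm{ext}^B_{\mathcal G}$ be the corresponding solution.

**Definition 3.2** (Resource game, cf. [7]). The parity game $\mathcal R_{\mathcal G}$ of a priced game is played on *configurations* $(q,c)\in Q\times\mathbb N$, of parity $\Omega(q)$. In one round, $\forall$ picks $Y\in\gamma(q)$. Then $\exists$ picks $t\in Y$ and *shares* $\vec c\in\mathbb N^m$ with $p_t(\vec c)\le c$. Finally $\forall$ picks a successor $(q_i,c_i)$, and so loses if $m=0$. The game $\mathcal R^B_{\mathcal G}$ is the restriction to credits and shares at most $B$.

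**Proposition 3.3.** *Player $\exists$ wins $\mathcal R_{\mathcal G}$ from $(q,c)$ iff $c\ge\mathrm{ext}_{\mathcal G}(q)$. The same holds for $\mathcal R^B_{\mathcal G}$ and $\mathrm{ext}^B_{\mathcal G}$.*

*Proof.* The map $u\mapsto{\uparrow}u=\{(q,c)\mid c\ge u(q)\}$ is an order-reversing bijection onto the upward closed sets of configurations. These sets are closed under unions and intersections. Since prices are monotone, $\mathrm{Pre}({\uparrow}u)={\uparrow}f(u)$. The claim follows by the restriction principle. The bounded case is identical, with values in $\{0,\dots,B,\infty\}$. ∎

**Example 3.4.** The equations $x_0=1$ and $x_{i+1}=x_i+x_i$ describe an automaton without offsets in which $x_i$ has extent $2^i$.

At an odd parity, the equation $x=\min(10,\,x\ominus1)$ has solution $0$: a loop accumulates the resources needed to terminate. Its branching variant $x=\min(10,\,(x+x)\ominus 1)$ has solution $10$. Thus on trees, a loop that gains resources need not allow them to be accumulated.

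We now bound the credits that matter. The argument is used again in Section 6, so we isolate the property it needs.

**Definition 3.5.** Let $\delta\ge1$, and let $\beta:\mathbb N\to\mathbb N$ be monotone with $\beta(L)\ge L$. A priced game is *$(\delta,\beta)$-tame* if, for all $t$, $\vec c$ and $L$,
$$p_t(\vec c\,{\downarrow})\le\max\bigl(\beta(L),\ p_t(\vec c)-\delta\bigr),$$
where $\vec c\,{\downarrow}$ is obtained by subtracting $\delta$ from every share that is at least $L+\delta$. We put $\alpha(L)=\beta(L)+\delta$.

Resource-aware games are tame with $\delta=1$ and $\beta(L)=2L+W$: either some share is lowered, or all shares are at most $L$.

Let $\|u\|$ be the largest finite entry of $u$, or $0$ if there is none. Given values $u$ for the states of parity above $j$, let $s_j(u):Q\to\mathbb N^\infty$ extend $u$ by the solution of the equations of parity at most $j$. Define $s_j^B(u)$ in the same way from $f^B$.

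**Lemma 3.6.** *In a tame game, $\|s_j(u)\|\le\alpha^n(\|u\|)$ and $\|f(v)\|\le\beta(\|v\|)$ for all $j$, $u$ and $v$.*

*Proof.* If all shares are at most $L$ then $\vec c\,{\downarrow}=\vec c$, so tameness forces $p_t(\vec c)\le\beta(L)$. This gives the second inequality.

For the first, let $e=s_j(u)$. This is the extent of the priced game in which each state $q$ of parity above $j$ is replaced by one that can only terminate, at price $u(q)$, and has no transition if $u(q)=\infty$. We show that if $L\ge\|u\|$ and no value of $e$ lies in $(L,\alpha(L)]$, then no finite value exceeds $L$. This suffices, since $n$ values cannot meet all the intervals given by $L=\alpha^i(\|u\|)$ for $0\le i\le n$.

Call a state *high* if its value is finite and exceeds $\alpha(L)$. No replaced state is high. Suppose that $q$ is high, and let $\sigma$ win from $(q,e(q))$. Starting from $(q,e(q)-\delta)$, player $\exists$ simulates a $\sigma$-play, keeping her actual credit $\delta$ below the simulated credit $c$ while the state is high.

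When $\sigma$ picks $t$ and $\vec c$, she picks $t$ and $\vec c\,{\downarrow}$. This is legal, because $c>\alpha(L)$ gives $p_t(\vec c\,{\downarrow})\le c-\delta$. As $\sigma$ is winning, $c_i\ge e(q_i)$ for each successor. If the chosen successor $q_i$ is high, its share was lowered by exactly $\delta$ and the simulation continues. Otherwise $e(q_i)\le L$, so the actual share is at least $\min(c_i,L)\ge e(q_i)$, and she switches to a winning strategy.

A play without a switch visits the same states as a $\sigma$-play. Hence she wins with credit $e(q)-\delta$, contradicting Proposition 3.3. ∎

**Proposition 3.7.** *In a tame game, $\mathrm{ext}^B_{\mathcal G}=\mathrm{ext}_{\mathcal G}$ whenever $B\ge\alpha^{n(n+1)}(0)$.*

*Proof.* Let $\Gamma=\alpha^{n+1}$, and let $n_j$ be the number of states of parity at most $j$. We show by induction on $j$ that $\Gamma^{n_j}(\|u\|)\le B$ implies $s_j^B(u)=s_j(u)$. This is trivial for $j<\min P$, and the step is trivial if $Q_j$ is empty.

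Otherwise, the equation for parity $j$ has right-hand side
$$\Phi(x)=f(s_{j-1}(x,u))|_{Q_j}.$$
Let $\Phi^B\ge\Phi$ be its bounded version, and put $L=\Gamma^{|Q_j|}(\|u\|)$. By induction, $s^B_{j-1}(x,u)=s_{j-1}(x,u)$ whenever $\|x\|\le L$. If also $\|\Phi(x)\|\le L$, then $\Phi^B(x)=\Phi(x)$. It therefore suffices to show that $\Phi$ and $\Phi^B$ have the same relevant fixpoint, and that its norm is at most $L$.

If $j$ is even, the least fixpoint of $\Phi$ has norm at most $L$ by Lemma 3.6. It is thus a fixpoint of $\Phi^B$, and it is the least one because $\Phi^B\ge\Phi$.

If $j$ is odd, iterate $\Phi$ from the constant vector $\infty$. The sequence decreases, and so reaches the greatest fixpoint after finitely many steps. The quantity $\max(\|x\|,\|u\|)$ can grow only when an entry becomes finite, which happens at most $|Q_j|$ times. By Lemma 3.6, each such step increases it by at most one application of $\Gamma$. So all iterates have norm at most $L$, and they are also the iterates of $\Phi^B$. ∎

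For resource-aware games, finite extents are therefore below $2^n(W+1)$, and $B=2^{n(n+1)}(W+1)$ is a sufficient cap. The bounded semiring of [7] truncates before applying the offset, and gives the same extents once its bound is at least $B+R$.

**Theorem 3.8.** *The credit and finiteness problems are in PSPACE. For fixed $P$ of size $k$, they are in $\Sigma_k^p$ if $\max P$ is even, and in $\Pi_k^p$ if $\max P$ is odd.*

*Proof.* We work with the cap $B$ above, which has polynomially many bits. Finiteness is then the credit problem with $c=B$. Nested fixpoint iteration stores one vector per parity, and so runs in polynomial space.

For fixed $P$, let $j$ be the $i$-th parity. Assume inductively that $s^B_{j-1}$, and hence $\Phi^B$, is computable in polynomial time with a $\Sigma^p_{i-1}$ oracle. By the Knaster–Tarski theorem and monotonicity,
$$\begin{aligned}
j\text{ even:}\quad & s^B_j(u)(q)\le c\iff\exists x.\ \Phi^B(x)\le x\ \wedge\ s^B_{j-1}(x,u)(q)\le c,\\
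j\text{ odd:}\quad & s^B_j(u)(q)> c\iff\exists x.\ \Phi^B(x)\ge x\ \wedge\ s^B_{j-1}(x,u)(q)> c.
\end{aligned}$$
Here $x$ ranges over $\{0,\dots,B,\infty\}^{Q_j}$, so both right-hand sides are $\Sigma^p_i$ predicates. Binary search then computes $s_j^B$ with a $\Sigma_i^p$ oracle. ∎

## 4 Games with One Branching Transition

We now match these bounds. We first show that a word game can test any efficiently decidable property of its credit, at the expense of halving it. A single branching transition undoes the halving, and nested fixpoints then quantify over the credit.

### 4.1 Testing the Credit

A *gadget* is an acyclic system of equations with one input $x$, built from constants, $\min$, $\max$, and the maps $z\mapsto z+c$ and $z\mapsto z\ominus c$. Each equation is that of a single state without binary transitions. A minimum is a choice for $\exists$, a maximum is a choice for $\forall$, and a constant is a terminating transition.

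The next proof simulates negation with two rails whose sum is fixed. The idea is reminiscent of monotone circuits for slice functions [3].

**Lemma 4.1.** *From a Boolean circuit deciding a set $A\subseteq[0,2^N)$, one can construct in polynomial time a gadget $g$ such that $g(2y)=y$ for $y\in A$, and $g(2y)>y$ for all $y\in\mathbb N\setminus A$.*

*Proof.* For $0\le y<2^N$, let $\chi(y)$ be $0$ if $y\in A$ and $1$ otherwise. We first compute $\chi$ by a straight-line program over $\mathbb Z$ that uses $\min$, $\max$, negation and addition of constants.

Let $b_i$ be the bits of $y$, with $b_N=0$. Put
$$y_N=y,\qquad y_i=\min(y_{i+1},\ 2^{i+1}-1-y_{i+1}).$$
By downward induction, $y_i$ consists of the lowest $i$ bits of $y$, complemented if $b_i=1$. In particular $y_0=0$. Bit $i$ of $y_{i+1}$ is $b_i\oplus b_{i+1}$, and it is computed by
$$\min\bigl(y_0+1,\ \max(y_0,\ y_{i+1}-2^i+1)\bigr).$$
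On $\{0,1\}$, the Boolean connectives are $\min$, $\max$ and $a\mapsto1-a$. We can thus recover the bits $b_i$ and evaluate the circuit. All intermediate values have absolute value at most $K=2^N$.

On input $x=2y$, the gadget represents each value $a$ of this program by the two non-negative numbers
$$a^+=K+y+a,\qquad a^-=K+y-a.$$
The operations are implemented as follows.

- The input $a=y$ is represented by $(x+K,\ K)$.
- Negation exchanges the two components.
- Adding $c\ge0$ gives $(a^++c,\ a^-\ominus c)$, and subtracting $c$ is symmetric.
- The maximum of $a$ and $b$ is $(\max(a^+,b^+),\ \min(a^-,b^-))$, and the minimum is dual.

The output is $g(x)=\max\bigl(\chi^+\ominus K,\ x\ominus(2^N-1)\bigr)$. For $y<2^N$, the first argument is $y+\chi(y)$ and the second is at most $y$. For $y\ge2^N$, the second exceeds $y$. ∎

### 4.2 Quantifying over the Credit

Number the parities as *levels* $1,\dots,k$, and call a level even or odd according to its parity. Let $h:\mathbb N^\infty\to\mathbb N^\infty$ be monotone, and let $b,d_1,\dots,d_{k-1}$ be positive integers. The *ladder* is the nested system
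$$x_i=\begin{cases}\max(x_{i-1},\ x_{i+1}\ominus d_i)&\text{(level $i$ even, least fixpoint)}\\ \min(x_{i-1},\ x_{i+1}+d_i)&\text{(level $i$ odd, greatest fixpoint)}\end{cases}$$
for $1\le i\le k$. Here $x_0$ stands for $h(x_1)$, and for $i=k$ the second argument is the constant $b$.

Let $V_i(x)$ be the value of $x_{i-1}$ when $x_i=x$ and the lower equations are solved. Thus $V_1=h$. Define
$$U_i=\{x\in\mathbb N\mid V_i(x)\le x\}\ \text{ for even levels},\qquad U_i=\{x\in\mathbb N\mid V_i(x)<x\}\ \text{ for odd levels}.$$

**Lemma 4.2.** *Fix the second argument of equation $i$ to $z\in\mathbb N$. At an even level, the solution for $x_i$ is the least element of $U_i$ that is at least $z$, or $\infty$ if there is none. At an odd level, it is the greatest element of $\mathbb N\setminus U_i$ that is at most $z$. Consequently, for $i<k$:*

- *if level $i$ is even and $x\ge d_i$, then $x\in U_{i+1}$ iff $x-d_i+t\in U_i$ for some $t\in[0,d_i)$;*
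- *if level $i$ is odd, then $x\in U_{i+1}$ iff $x+1+t\in U_i$ for all $t\in[0,d_i)$.*

*Proof.* At an even level the solution is the least $x$ with $\max(V_i(x),z)\le x$. At an odd level it is the greatest $x$ with $x\le\min(V_i(x),z)$. This is the first assertion. Taking $z=x-d_i$, respectively $z=x+d_i$, gives $V_{i+1}(x)$. The two items restate $V_{i+1}(x)<x$ and $V_{i+1}(x)\le x$. ∎

**Theorem 4.3.** *The credit problem is PSPACE-complete. For fixed $P$ of size $k$, it is $\Sigma^p_k$-complete if $\max P$ is even, and $\Pi^p_k$-complete if $\max P$ is odd. The finiteness problem is PSPACE-complete, and $\Sigma^p_k$-complete for fixed $P$ with $\max P$ even. All lower bounds hold for games with exactly one binary transition.*

*Proof.* Membership is Theorem 3.8. For hardness, take a quantified Boolean formula
$$\Psi=\mathsf Q_kv_k\cdots\mathsf Q_1v_1.\ \psi(v_k,\dots,v_1),$$
where each $v_i$ is a block of $\ell$ bits, and $\mathsf Q_i$ is existential iff level $i$ is even. Truth of such formulas is complete for the stated level of the hierarchy when $k$ is fixed, and for PSPACE when $k$ is unbounded [19].

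*Step 1: a game of sums.* Put
$$e_i=(\ell+2)(i-1),\qquad d_i=2^{e_i+\ell+1},\qquad M=2^{e_{k+1}}.$$
Then $\sum_{i'<i}d_{i'}<2^{e_i}$ for all $i\le k+1$. *Field $i$* of a number consists of its bits in positions $e_i,\dots,e_i+\ell-1$. Let
$$A=\{M+s\mid 0\le s<M\text{ and the fields of $s$ satisfy }\psi\}.$$
We claim that
$$\Psi\iff \mathsf Q_kt_k<d_k\ \cdots\ \mathsf Q_1t_1<d_1.\ \ M+t_k+\dots+t_1\in A.\tag{1}$$

The winner of the formula game for $\Psi$ plays as follows. At a level $i$ that she owns, she rounds the current sum $t_k+\dots+t_{i+1}$ up to a multiple of $2^{e_i+\ell}$. She reads $v_k,\dots,v_{i+1}$ from the fields of the result, obtains $v_i$ from her winning strategy, and adds $v_i2^{e_i}$. Her total increment $t_i$ is less than $d_i$.

The sum is now a multiple of $2^{e_i}$, and later moves add less than $2^{e_i}$ in total. So fields $i,\dots,k$ never change again, and the fields of the final sum form a play consistent with her strategy. The final sum is below $M$, which proves (1).

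If $\mathsf Q_k$ is existential, (1) also holds with $t_k$ unbounded. Indeed, the universal player's strategy works against any $t_k$, and a sum of $M$ or more leads outside $A$.

*Step 2: the ladder.* Take $g$ from Lemma 4.1 for the set $A$. Let $g'=g$ if level $1$ is even, and $g'=g\ominus1$ otherwise. Put $h(y)=g'(2y)$. Since $0\notin A$, in both cases $U_1=A$.

Let $z_1=M$. Let $z_{i+1}=z_i+d_i$ if level $i$ is even, and $z_{i+1}=z_i-1$ otherwise. All $z_i$ are positive, as $M>k$. By Lemma 4.2 and induction on $i$, for every $s\in\mathbb N$,
$$z_i+s\in U_i\iff\mathsf Q_{i-1}t_{i-1}<d_{i-1}\cdots\mathsf Q_1t_1<d_1.\ \ M+s+t_{i-1}+\dots+t_1\in A.$$

If level $k$ is even, take $b=z_k$. By (1) and Lemma 4.2, the solution has $x_k<z_k+d_k$ when $\Psi$ is true, and $x_k=\infty$ when $\Psi$ is false. If level $k$ is odd, take $b=z_k+d_k-1$. Then $x_k<z_k$ iff $\Psi$ is true.

*Step 3: the game.* Double $b$ and all $d_i$, and replace $h(x_1)$ by
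$$x_0=g'(x_1)+g'(x_1).$$
The right-hand sides now preserve $2\mathbb N\cup\{\infty\}$. On that set, they are those of Step 2 scaled by two. By the restriction principle, the solution is twice that of Step 2.

This system defines the extent of a resource-aware game of polynomial size. Each $x_i$ with $i\ge1$ is one state, carrying the $i$-th parity. At even levels we use $\max(a,\,a'\ominus d)=\max(a+d,\,a')\ominus d$. The state $x_0$ has the only binary transition, with both successors equal to the output state of $g'$.

The state $x_0$ and the gadget states carry the least parity. Their values are monotone functions of $x_1$, given by acyclic equations. Substituting them away is therefore an order isomorphism on the fixpoints of the first block, and does not change the solution. ∎

In particular, resource-aware Büchi games on trees are $\Sigma^p_2$-complete, whether or not the initial credit is given.

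## 5 Resource-Aware Tree Automata

The gadgets above rely on choices by $\forall$. We show that without such choices the problem reduces to a qualitative one, namely finding the states of extent $0$. States of credit zero play a similar role for weighted graphs in [6].

Fix an automaton. An *annotated run* is a tree of configurations in which every node takes a transition whose price, at the credits of its children, is at most its own credit. It is *accepting* if all infinite branches meet the parity condition. By Proposition 3.3, $\mathrm{ext}(q)$ is the least root credit of an accepting annotated run from $q$.

### 5.1 Finite Runs

If all parities are odd, the accepting runs are the finite ones. This case is essentially known from interval analysis [13]. We include a proof for our form of the equations.

**Lemma 5.1.** *The extent $e$ of an automaton in which all parities equal $1$ is computable in polynomial time.*

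*Proof.* We maintain a set $Z$ of states known to have extent $0$, initially empty. Each state in $Z$ is given a terminating transition of cost $0$, which does not change $e$. Compute $x^0=\infty$ and $x^{i+1}=f(x^i)$ for $i\le n$. These vectors decrease, dominate $e$, and have polynomially many bits.

If $x^{n+1}=x^n$, this vector is $e$. If $x^{n+1}$ vanishes at a state outside $Z$, add that state to $Z$ and restart. We show that in the remaining case we can also enlarge $Z$, so that there are at most $n$ restarts.

Say that $q$ *improves at time $i$* if $x^i(q)<x^{i-1}(q)$. If $q_i$ improves at time $i\ge2$, then $q_i\notin Z$. Moreover, any transition attaining $x^i(q_i)$ has a successor $q_{i-1}$ that improves at time $i-1$. We can thus find a sequence $q_{n+1},\dots,q_1$ of this kind, and $q_a=q_b$ for some $a<b$.

Put $y_i=x^i(q_i)$ and $D_i=y_i-e(q_i)$. For $i\ge2$ we have $y_i>0$, so the price defining $y_i$ was not truncated. Evaluating the same transition at $e$ gives $e(q_i)\le y_i\ominus D_{i-1}$, that is,
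$$D_i\ge\min(y_i,D_{i-1}).$$
Let $y=\min_{a<i\le b}y_i$. Then $D_i\ge\min(y,D_a)$ for $a<i\le b$. Since $y_b<y_a$, we have $D_b<D_a$, and hence $\min(y,D_a)=y$. For an index $i\in(a,b]$ with $y_i=y$, this gives $e(q_i)=0$. We add $q_i$ to $Z$. ∎

### 5.2 Cutting Runs at Zero Credit

**Lemma 5.2.** *The credits of an annotated run can be lowered so that it remains an annotated run, and every infinite branch has infinitely many nodes of credit $0$.*

*Proof.* Fix the states and transitions of the run. Since prices are monotone, the pointwise minimum of all valid annotations is valid. Suppose that it is positive along some infinite downward path, and subtract $1$ along that path. At each node of the path, both the credit and the sum of the children's credits drop by $1$. At every other node, the credit is unchanged and the price does not increase. The result is valid, contradicting minimality. ∎

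Let $X\subseteq Q\times P$. An *$X$-block* is a finite annotated run, except that it may also have non-root leaves, called *exits*, that take no transition. An exit must have the form $(q',0)$, and its *type* $(q',j)$ must lie in $X$, where $j$ is the largest parity among its proper ancestors. Let $\mathrm{cost}(q,X)$ be the least root credit of an $X$-block from $q$.

This number is computable in polynomial time. Form an automaton with states $(p,j)\in Q\times P$, all of parity $1$. The state $(p,j)$ has the offset and transitions of $p$, except that a successor $p'$ is deleted if $(p',j)\in X$, and is replaced by $(p',\max(j,\Omega(p')))$ otherwise. It never hurts to exit as soon as possible, so $\mathrm{cost}(q,X)$ is the extent of $(q,\Omega(q))$, and Lemma 5.1 applies.

**Definition 5.3** (Zero game). In a round from $q\in Q$, player $\exists$ picks a set $X$ with $\mathrm{cost}(q,X)=0$, and $\forall$ picks $(q',j)\in X$. The round has parity $j$, and play continues from $q'$.

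**Proposition 5.4.** *If $Z$ is the winning region of $\exists$ in the zero game, then $\mathrm{ext}(q)=\mathrm{cost}(q,Z\times P)$ for every $q$.*

*Proof.* From a state in $Z$, glue together blocks witnessing the moves of a winning strategy. This yields an annotated run with root credit $0$. Each infinite branch crosses infinitely many blocks, and the largest parities of these crossings are the parities of a winning play. So states in $Z$ have extent $0$, and $\mathrm{ext}(q)\le\mathrm{cost}(q,Z\times P)$.

Conversely, suppose $\mathrm{ext}(q)$ is finite. Take an accepting run with that root credit, annotated as in Lemma 5.2, and cut it at all non-root nodes of credit $0$. By König's lemma the pieces are finite.

From any node of credit $0$, player $\exists$ wins the zero game by following the run. She offers the exit types of the current piece, and continues from an exit of the type that $\forall$ chooses. An infinite play traces an accepting branch. Hence the topmost piece is a $(Z\times P)$-block. ∎

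The zero game has exponentially many moves, but they can be recognised in polynomial time. For fixed $k$, nested fixpoint iteration over subsets of $Q\times P$ therefore solves it in polynomial time. For unbounded $k$, we apply the classical translation from parity to discounted payoffs [17, 21], followed by Theorem 2.2.

**Theorem 5.5.** *The extent of a resource-aware parity tree automaton, with costs and offsets in binary, is computable in polynomial time.*

*Proof.* It remains to compute $Z$. Put
$$\rho(j)=(-1)^j(2n)^{j-\max P},\qquad\varepsilon=\frac{(2n)^{-k}}{16n},\qquad\lambda=1-\frac{\varepsilon}{n},$$
so that $\lambda^n\ge1-\varepsilon\ge3/4$. With $\max\emptyset=-1$ and $\min\emptyset=1$, define
$$H(v)(q)=\max_{X:\ \mathrm{cost}(q,X)=0}\ \ \min_{(q',j)\in X}\bigl((1-\lambda)\rho(j)+\lambda v(q')\bigr).$$
This is a $\lambda$-contraction on $[-1,1]^Q$. The admissible sets $X$ are closed under supersets. So $H$ can be evaluated in polynomial time, by sorting the pairs $(q',j)$ by decreasing score and testing the initial segments. Let $v$ be its fixpoint.

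Suppose that $q\in Z$. Let $\exists$ follow a memoryless winning strategy, and let $\forall$ pick a fixed pair of least score at $v$. Each round from $p$ to $p'$ with parity $j$ then satisfies
$$v(p)\ge(1-\lambda)\rho(j)+\lambda v(p').$$
Within $n$ rounds, the play reaches a state $p$ at which either $\forall$ is stuck and $v(p)=1$, or a cycle of length at most $n$ begins.

On such a cycle the largest parity $j$ is even. The negative rewards on it have total absolute value at most $\rho(j)/2$. The $\lambda$-discounted sum of its rewards is therefore at least $\rho(j)/4\ge4n\varepsilon$. Since $1-\lambda^n\le n(1-\lambda)$, it follows that $v(p)\ge4\varepsilon$. In either case,
$$v(q)\ge4\varepsilon\lambda^n-(1-\lambda^n)\ge2\varepsilon.$$

If $q\notin Z$, let $\forall$ follow a memoryless winning strategy, and let $\exists$ pick a fixed maximising set at each state. The symmetric calculation gives $v(q)\le-2\varepsilon$. An $\varepsilon$-approximation of $v$, provided by Theorem 2.2, thus determines $Z$. ∎

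## 6 Games with Small Offsets

We return to games, and show that the large offsets in Section 4 are also necessary. The idea is that a sum much larger than the offsets can only be raised by repeating a profitable loop, and such a loop can raise any sum. Expensive moves may therefore be charged at a flat rate.

### 6.1 The Flat-Rate Game

**Definition 6.1.** Let $T=nkR+1$. For shares $\vec c$, let $\mathrm{flat}(\vec c)=(i+1)T$, where $i$ is the least integer such that $i\ge2$ and all shares are at most $iT$. The priced game $\mathcal G^\flat$ is obtained from $\mathcal G$ by using the prices
$$p^\flat_t(\vec c)=\min\bigl(w+\textstyle\sum_i c_i,\ \mathrm{flat}(\vec c)\bigr)\ominus r(q).$$

Writing $\max\vec c$ for the largest share, or $0$ if there is none, we have
$$\mathrm{flat}(\vec c)\le\max(3T,\ \max\vec c+2T).\tag{2}$$
So the flat rate attains the minimum whenever $w\ge3T$, and whenever two shares exceed $2T$.

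**Lemma 6.2.** *The game $\mathcal G^\flat$ is tame, with $\delta=T$ and $\beta(L)=L+3T$.*

*Proof.* If all shares of $\vec c\,{\downarrow}$ are below $L+T$, its price is at most $L+3T$ by (2). Otherwise $\max(\vec c\,{\downarrow})=\max\vec c-T$. Then the sum of the shares drops by at least $T$, and the flat rate either drops by $T$ or equals $3T$. The required inequality follows by taking the minimum and applying the offset. ∎

The last step of the next proof adapts the good-for-energy strategies of [5].

**Proposition 6.3.** *A state has extent $0$ in $\mathcal G$ iff it has extent $0$ in $\mathcal G^\flat$.*

*Proof.* One direction follows from $p_t^\flat\le p_t$. For the other, suppose that $\exists$ wins $\mathcal R_{\mathcal G^\flat}$ from $(q_0,0)$.

*Step 1: normal moves.* Consider two kinds of *normal* move from $(q,c)$ along a transition of cost $w$.

- A *flat move of level $i\ge2$* requires $c+r(q)\ge(i+1)T$, and gives $iT$ to every successor. We call $(i+1)T$ its *threshold*.
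- An *exact move* requires $c+r(q)\ge w+s$. If the transition is binary, one successor, the *side* successor, receives $s\le2T$. Otherwise $s=0$. The remaining *main* successor, if there is one, receives $c+r(q)-w-s$.

By (2), any move of $\mathcal R_{\mathcal G^\flat}$ can be matched, from the same or a larger credit, by a normal move along the same transition with shares at least as large. So $\exists$ wins using normal moves only. Let $\sigma$ be a memoryless strategy that does so.

The *checkpoints* of a play are its initial configuration, the successors of flat moves, and the side successors. Their credits lie in $C=\{0,\dots,2T\}\cup T\mathbb N$. Define $\varphi:C\to\mathbb N$ by
$$\varphi(c)=c\quad(c\le2T),\qquad\varphi((i+1)T)=2\varphi(iT)+W\quad(i\ge2).$$
The difference $\varphi(c)-c$ is non-negative and non-decreasing on $C$.

*Step 2: segments.* Fix a checkpoint $(q,c)$ from which $\sigma$ wins. Let $X$ be the set of pairs $((q',c'),j)$ such that some $\sigma$-play from $(q,c)$ has $(q',c')$ as its next checkpoint, with $j$ the largest parity seen before it.

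> **Claim.** From $(q,\varphi(c))$ in $\mathcal R_{\mathcal G}$, player $\exists$ can ensure one of two outcomes. Either she wins the play, or after at least one round it reaches some $(q',\varphi(c'))$ with $((q',c'),j)\in X$, where $j$ is the largest parity seen before that configuration.

The claim implies the proposition. Starting from $(q_0,0)$, she concatenates these strategies. A play with finitely many segments is won in its last segment. A play with infinitely many segments has the same sequence of largest segment parities as some $\sigma$-play, and so is also won.

To prove the claim, define a game $\mathcal H$ with a counter and nodes $(p,j)\in Q\times P$, of parity $\Omega(p)$. After $\forall$ picks an option of $p$, player $\exists$ makes a normal move such that every checkpoint $z$ it creates satisfies $(z,j)\in X$. If the move has a main successor $p'$, play continues at $(p',\max(j,\Omega(p')))$ with the main share. Otherwise she wins. By following $\sigma$, she wins $\mathcal H$ from $y_0=(q,\Omega(q))$ with counter $c$.

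Let $\mathcal H'$ be the same game with each threshold $\theta$ raised to $\varphi(\theta)$. It suffices to win $\mathcal H'$ from $y_0$ with counter $\varphi(c)$. Indeed, exact moves are legal in $\mathcal R_{\mathcal G}$, and $\varphi$ fixes their side shares. The raised threshold of a flat move of level $i$ pays for its transition and for a share $\varphi(iT)$ to each successor.

*Step 3: raising the thresholds.* Let $v(y)$ be the least counter with which $\exists$ wins $\mathcal H$ from $y$. She may always use the least permitted level for a flat move, so only finitely many thresholds matter. There is thus a number $\Delta$ such that she wins $\mathcal H'$ from $y$ with any counter of at least $v(y)+\Delta$.

Consider the following finite parity game on the nodes with $v(y)<\infty$. After $\forall$ picks an option, $\exists$ makes a move of $\mathcal H$ that is legal with counter $v(y)$. The move must either win at once, or lead to some $y'$ with counter at least $v(y')$. If this counter equals $v(y')$, play continues from $y'$; otherwise she wins. She wins this game from every node, by following a winning strategy for $\mathcal H$. Let $\tau$ be a memoryless strategy that wins it everywhere.

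Now let her play the moves of $\tau$ in $\mathcal H'$, starting from $y_0$ with counter $\varphi(c)$. At node $y$, call the counter minus $v(y)$ the *surplus*. It is initially at least $\varphi(c)-c$, and it never decreases. In particular, her exact moves are legal.

For flat moves, note that a $\tau$-move from $y$ to $y'$ satisfies $v(y')\le v(y)+R$. Any node reachable by $\tau$-moves is reachable by fewer than $nk$ of them. So any threshold $\theta$ that $\tau$ uses at such a node $y$ satisfies
$$3T\le\theta\le v(y)+R\le c+nkR<c+T.$$
Hence $c>2T$, so $c$ is a multiple of $T$ and $\theta\le c$. It follows that $\varphi(\theta)-\theta\le\varphi(c)-c$, and the surplus covers the raised threshold.

If the surplus ever reaches $\Delta$, she switches to a winning strategy for $\mathcal H'$. Otherwise, either the play ends in her win or the surplus is eventually constant. In the latter case, a suffix of the play is an infinite $\tau$-play of the finite parity game, and so meets the parity condition. This proves the claim. ∎

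By Lemma 6.2 and Propositions 3.3, 3.7 and 6.3, the states of extent $0$ in $\mathcal G$ can be read off from the parity game
$$\mathcal R^B_{\mathcal G^\flat},\qquad B=4Tn(n+1).\tag{3}$$
Its size is polynomial in the size of $\mathcal G$ and in $R$, and it has the same parities as $\mathcal G$.

### 6.2 Computing Large Extents

**Theorem 6.4.** *The extent of a resource-aware parity game on trees, with costs in binary, is computable in time polynomial in the size of the game and its largest offset $R$.*

*Proof.* We first find the least extent $\mu=\min_q\mathrm{ext}_{\mathcal G}(q)$. For $D\in\mathbb N$, let $\mathcal G_D$ be obtained by replacing the cost $w$ of each terminating transition by $w\ominus D$, and that of each binary transition by $w+D$. Offsets are unchanged. Up to renaming each credit $c$ as $c-D$, the game $\mathcal R_{\mathcal G_D}$ is $\mathcal R_{\mathcal G}$ restricted to credits and shares of at least $D$.

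Call $D$ *successful* if some state has extent $0$ in $\mathcal G_D$. By (3) and Theorem 2.1, this can be tested within the stated time.

A winning strategy in $\mathcal R_{\mathcal G}$ never assigns a share below $\mu$. For $D\le\mu$ we therefore have $\mathrm{ext}_{\mathcal G_D}=\mathrm{ext}_{\mathcal G}-D$. So no $D<\mu$ is successful, and $\mu$ is successful if it is finite.

Suppose next that $3T\le\mu\le D$. In both $\mathcal G_\mu$ and $\mathcal G_D$, every binary transition costs at least $3T$. By (2), it has the same price in $\mathcal G_\mu^\flat$ and in $\mathcal G_D^\flat$. Every other transition is at most as expensive in $\mathcal G^\flat_D$ as in $\mathcal G^\flat_\mu$. Applying Proposition 6.3 to both games shows that $D$ is successful.

We can thus find $\mu$ by testing $D=0,\dots,3T$ in order and, if all these tests fail, by binary search up to $2^n(W+1)$. If no value in this range is successful, all extents are infinite by Lemma 3.6. Otherwise the test at $D=\mu$ identifies a state $q$ of extent $\mu$.

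Now remove $q$, and delete each occurrence of $q$ as a successor while adding $\mu$ to the cost of that transition. The other extents do not change, since a configuration at $q$ is winning exactly when its credit is at least $\mu$. After at most $n$ repetitions all extents are known. Only finite extents of the original game are ever added to costs, so all numbers keep polynomially many bits. ∎

## 7 Conclusions and Future Work

Sharing a resource between branches takes energy parity games to PSPACE-completeness, and one branching transition is enough. For a given initial credit, the number of parities determines the exact level in the polynomial hierarchy. Extents become computable in polynomial time if the opponent only chooses branches, or if offsets are written in unary.

The lower bound uses many states at which $\forall$ has a choice, and many states with large offsets. We do not know the complexity when either number is a positive constant. For unboundedly many parities, our algorithms also inherit the large exponents of Theorems 2.1 and 2.2. A direct reduction from the zero game to an explicit parity game of polynomial size would allow existing solvers to be used for tree automata.

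## References

1. S. Almagor, A. Nice. *Alternation in one-counter nets.* arXiv:2612.41535.
2. A. Arnold, D. Niwiński. *Rudiments of μ-Calculus.* North-Holland, 2001.
3. S. Berkowitz. *On some relationships between monotone and non-monotone circuit complexity.* Technical report, University of Toronto, 1982.
4. L. Bordeaux, G. Katsirelos, N. Narodytska, M. Y. Vardi. *The complexity of integer bound propagation.* J. Artif. Intell. Res. 40, 2011.
5. K. Chatterjee, L. Doyen. *Energy parity games.* Theor. Comput. Sci. 458, 2012.
6. K. Chatterjee, R. Ibsen-Jensen, A. Pavlogiannis. *Faster algorithms for quantitative verification in constant treewidth graphs.* CAV 2015.
7. C. Cîrstea. *Resource-aware automata and games for optimal synthesis.* GandALF 2019. arXiv:1909.07656.
8. C. Comin. *Explicit strongly polynomial bounds for mean-payoff and parity games.* arXiv:2612.09645.
9. E. A. Emerson, C. S. Jutla. *Tree automata, mu-calculus and determinacy.* FOCS 1991.
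10. K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis. *Tarski's theorem, supermodular games, and the complexity of equilibria.* ITCS 2020.
11. J. Fearnley. Preprint on fixed points of $\ell_\infty$-contractions, Theorem 3.9 and Section 4. Listed as reference 5 in [8].
12. D. Figueira, R. Lazić, J. Leroux, F. Mazowiecki, G. Sutre. *Polynomial-space completeness of reachability for succinct branching VASS in dimension one.* ICALP 2017.
13. T. Gawlitza, J. Leroux, J. Reineke, H. Seidl, G. Sutre, R. Wilhelm. *Polynomial precise interval analysis revisited.* In Efficient Algorithms, LNCS 5760, 2009.
14. T. Gawlitza, H. Seidl. *Precise fixpoint computation through strategy iteration.* ESOP 2007.
15. S. Göller, C. Haase, R. Lazić, P. Totzke. *A polynomial-time algorithm for reachability in branching VASS in dimension one.* ICALP 2016.
16. D. Hausmann, L. Schröder. *Quasipolynomial computation of nested fixpoints.* TACAS 2021.
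17. M. Jurdziński. *Deciding the winner in parity games is in UP ∩ co-UP.* Inf. Process. Lett. 68, 1998.
18. R. Lazić, S. Schmitz. *Non-elementary complexities for branching VASS, MELL, and extensions.* ACM Trans. Comput. Log. 16, 2015.
19. L. J. Stockmeyer. *The polynomial-time hierarchy.* Theor. Comput. Sci. 3, 1976.
20. I. Walukiewicz. *Monadic second-order logic on tree-like structures.* Theor. Comput. Sci. 275, 2002.
21. U. Zwick, M. Paterson. *The complexity of mean payoff games on graphs.* Theor. Comput. Sci. 158, 1996.
22. *Polynomially many queries suffice for black-box nested fixpoint evaluation.* arXiv:2612.42286.
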